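\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\begin{frontmatter}
\title{Minimax Uniform Convergence Rates for Integrated Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known uniform error bounds for the coefficients of an integrated diffusion contain extra logarithms and a discretization term. We determine the optimal rates. Suppose that the coefficients have H\"older smoothness $s>1$ and that the integral is observed $n$ times at spacing $\Delta\asymp n^{-\kappa}$, for any $0<\kappa<1$. The minimax uniform rate for the diffusion coefficient is then $(\log n/n)^{s/(2s+1)}+(\Delta/\log n)^{s/2}$. For the drift, the horizon $T=n\Delta$ replaces $n$ in the first term. The upper bounds extend to growing intervals, with the optimal dependence on the invariant density, and need no mixing rate or moment condition. The second term is a limit on resolution caused by integration. It persists at fixed $\Delta$, where it rules out every polynomial rate.
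\end{abstract}
\end{frontmatter}

\section{Introduction}
Many records measure the time integral of a diffusion and not the diffusion itself. Examples are the position of a particle with random velocity, ice-core measurements \cite{DDA} and integrated volatility \cite{BS}.

Parametric inference from such data is treated in \cite{Gloter,DS}. Gloter and Gobet \cite{GG} showed that, at high frequency, they carry the same asymptotic information on a diffusion parameter as direct observations. Nicolau \cite{Nicolau} gave the pointwise theory of Nadaraya--Watson (N-W) estimators. Comte, Genon-Catalot and Rozenholc \cite{CGR} constructed adaptive least squares estimators that attain the usual $\mathbb L_2$ rates when the sampling interval is small enough.

For directly observed diffusions, uniform rates are available in \cite{Kanaya,BKW,AS}. For integrated diffusions, the closest work is that of Ji and Zhu \cite{JZ}. Consider $n$ observations at spacing $\Delta$, a bandwidth $h$, and an interval on which the invariant density is at least $\delta_n$. Their Theorem 2.4 bounds the uniform error of the N-W estimator of a twice differentiable diffusion coefficient by
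\begin{equation}\label{JZrate}
O_P\Big(\delta_n^{-1}\Big[\Delta h^{-1/(1+q)}+\sqrt{(\log n)^3/(nh)}+h^2\Big]\Big).
\end{equation}
It assumes $2+q$ moments, a polynomial mixing rate, and $\Delta^{-1}=O(n^\kappa)$ with $\kappa<1/2$. For the same smoothness, with $\Delta$ and $\delta_n$ of power order, we obtain
\[
\big(\log n/(n\delta_n)\big)^{2/5}+\Delta/\log n ,
\]
and we prove that no estimator does better. We treat every smoothness $s>1$ and both coefficients. To our knowledge, it was not known that a discretization term is unavoidable. This term separates integrated from direct observations, for which polynomial rates are possible even at fixed $\Delta$ \cite{GHR}.

Let
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad Y_t=\int_0^tX_u\,du,\qquad a=\sigma^2 .
\end{equation}
The data are $Y_{i\Delta}$, $0\le i\le n$, and $T=n\Delta$. We estimate $f\in\{a,b\}$ on $I_n=[-B_n,B_n]$, where $B_n\ge1$. Let $\ell$ be the largest integer strictly below $s$, let $m=\ell+1$, and put $w_l=(-1)^{l+1}\binom ml$. Then
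\begin{equation}\label{weights}
\sum_{l=1}^mw_l=1,\qquad \sum_{l=1}^mw_ll^k=0\quad(1\le k<m).
\end{equation}
For $1\le i\le n-2m$ and $1\le l\le m$, set
\[
\breve X_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\quad
\bar X_{i,l}=\frac{Y_{(i+l)\Delta}-Y_{i\Delta}}{l\Delta},\quad
D_{i,l}=\frac{Y_{(i+2l)\Delta}-2Y_{(i+l)\Delta}+Y_{i\Delta}}{l\Delta}.
\]
At a point $x$, write $\breve z_i=(\breve X_i-x)/h$ and define the responses and regressors
\[
Z_i^a=\frac32\sum_lw_l\frac{D_{i,l}^2}{l\Delta},\qquad
Z_i^b=\sum_lw_l\frac{D_{i,l}}{l\Delta},\qquad
R_{ij}=\sum_lw_l\Big(\frac{\bar X_{i,l}-x}{h}\Big)^j\quad(0\le j\le\ell).
\]
Let $\Lambda(v)=\min(v,2-v)$ on $[0,2]$. Both $\lambda_a=\frac32\Lambda^2$ and $\lambda_b=\Lambda$ are probability densities. Write $\mathfrak Fg(\xi)=\int e^{-\ii\xi z}g(z)dz$. Fix a kernel $K$ such that $\mathfrak FK$ is real, even, smooth, supported in $[-1,1]$ and equal to $1$ near $0$. For $\alpha\ge0$, a frequency cutoff $\Omega\ge1$ and $0\le k\le\ell$, define $\Psi_{\alpha,k}$ by
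\begin{equation}\label{instr}
\mathfrak F\Psi_{\alpha,k}(\xi)=\frac{(-\ii\xi)^k\,\mathfrak FK(\xi/\Omega)}{k!\,M_\alpha(\xi)},\qquad
M_\alpha(\xi)=\sum_lw_l\int_0^2\lambda_f(v)e^{-\alpha(1/3+lv)\xi^2/2}dv .
\end{equation}
The function $M_\alpha$ is positive; see Lemma \ref{L-instr}. With $A$ as in Assumption \ref{A1} below, let $\hat\alpha$ be a point of $[0,A]\cap n^{-1}\mathbb Z$ nearest to $\Delta\tilde a(x)/h^2$, where
$\tilde a(x)=\sum_ie^{-\breve z_i^2}Z_i^a/\sum_ie^{-\breve z_i^2}$ is a pilot estimator. Our estimator is
\begin{equation}\label{est}
\hat f(x)=(1,0,\dots,0)\Big(\sum_i\Psi_{\hat\alpha}(\breve z_i)R_i^\top\Big)^{-1}\sum_i\Psi_{\hat\alpha}(\breve z_i)Z_i^f,
\end{equation}
where $\Psi_\alpha=(\Psi_{\alpha,k})_k$ and $R_i=(R_{ij})_j$. We set it to $0$ if the matrix is singular. We compute it on the grid $I_n\cap n^{-1}\mathbb Z$ and use a nearest grid point for other $x\in I_n$.

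Several ingredients of \eqref{est} are known. The factor $3/2$ and the lagged weights appear in \cite{Gloter,Nicolau}. Extrapolation over several time steps was used for direct observations in \cite{Stanton,FZ}. Deconvolution kernels come from errors-in-variables regression \cite{FT,DFC}. Here the blur caused by integration is only approximately Gaussian, and its variance is unknown. Extrapolation makes the non-Gaussian part small enough to be amplified by deconvolution without harm.

Oscillating hypotheses are also standard in deconvolution lower bounds \cite{FT}. The difficulty in our model is that the data are not Markov and their law is nonlinear in the coefficients, so a first-order cancellation is not enough. We compare two oscillations of opposite phase and show that a signed mixture of translations intertwines the two models up to an exponentially small error.

Section 2 states the assumptions and results. Section 3 collects the lemmas, and Section 4 proves the theorems. Section 5 illustrates the rates.

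\section{Assumptions and Main Theorems}
Fix $s>1$ and $A\ge2$.

\begin{assumption}\label{A1}
$(1)$ $b,\sigma\in C^1(\R)$, $\sigma>0$, $a\le A$ and $|b'|,|\sigma'|\le A$.\\
$(2)$ $a\ge1/A$ on $I_n$. On $[-B_n-1,B_n+1]$, each $f\in\{a,b\}$ satisfies $|f^{(j)}|\le A$ for $1\le j\le\ell$ and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le A|x-y|^{s-\ell}$.\\
$(3)$ $X$ is stationary, and its invariant density $p$ is at least $\delta_n>0$ on $I_n$.
\end{assumption}

\begin{remark}
We use two classical facts on stationary regular scalar diffusions \cite[Chapter 23]{Kallenberg}. The process is ergodic, and $p$ is the normalized speed density, so that $(\log(ap))'=2b/a$. Hence the generator is $Lu=\frac12au''+bu'=(apu')'/(2p)$.
\end{remark}

\begin{assumption}\label{A2}
For some $\gamma\in(0,1)$ and all large $n$, we have $B_n/(T\delta_n)\le n^{-\gamma}$ and $\sqrt\Delta\le h\le n^{-\gamma}$.
\end{assumption}

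\begin{theorem}\label{T-a}
Under Assumptions \ref{A1} and \ref{A2}, there are $c_0,C>0$, depending only on $s,A,\gamma,K$, with the following property. If $1\le\Omega^2\le1+c_0\log n$, then with probability tending to one,
\[
\sup_{x\in I_n}|\hat a(x)-\sigma^2(x)|\le C\Big[\Big(\frac h\Omega\Big)^s+e^{2A\Omega^2}\sqrt{\frac{\log n}{nh\delta_n}}\Big].
\]
\end{theorem}

\begin{theorem}\label{T-b}
Under the conditions of Theorem \ref{T-a}, with probability tending to one,
\[
\sup_{x\in I_n}|\hat b(x)-b(x)|\le C\Big[\Big(\frac h\Omega\Big)^s+e^{2A\Omega^2}\sqrt{\frac{\log n}{Th\delta_n}}\Big].
\]
\end{theorem}

To tune the estimators, put $n_a=n$, $n_b=T$, $c_1=\min\{c_0,1/(4A)\}$ and
\begin{equation}\label{tuning}
\rho_f=\Big(\frac{\log n}{n_f\delta_n}\Big)^{1/(2s+1)},\qquad h=\max(\rho_f,\sqrt\Delta),\qquad\Omega^2=1+c_1\log(h/\rho_f).
\end{equation}
This choice is admissible whenever $\Delta$ and $B_n/(T\delta_n)$ are bounded by negative powers of $n$. The stochastic term equals $e^{2A}\rho_f^s(h/\rho_f)^{2Ac_1-1/2}\le e^{2A}\rho_f^s$. Thus, with probability tending to one,
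\begin{equation}\label{tuned}
\sup_{I_n}|\hat f-f|\le C\Big[\rho_f^s+\Big(\frac{\Delta}{\log(e+\Delta/\rho_f^2)}\Big)^{s/2}\Big].
\end{equation}

\begin{remark}
Take $s=2$. For every bandwidth, the rate in \eqref{JZrate} is at least of order $\delta_n^{-1}[((\log n)^3/n)^{2/5}+\Delta]$, and \eqref{tuned} is of smaller order. The conditions of \cite[Theorem 2.4]{JZ} give $\delta_n^{-2}=O(n^\theta)$ with $\theta+\kappa<1$. Since $B_n\delta_n\le1/2$, they imply our condition on $B_n/(T\delta_n)$. For state space $\R$, they also imply Assumption \ref{A1} on every fixed interval. On growing intervals we additionally need the ellipticity and H\"older bounds to be uniform. We also keep $\sigma$ bounded for the drift, which \cite{JZ} do not. We need none of their conditions on mixing, moments or joint densities.
\end{remark}

We now turn to lower bounds. The next theorem allows $\Delta$ to be fixed.

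\begin{theorem}\label{T-res}
There is an absolute constant $C_*$ such that the following holds. Let $1/n\le\Delta\le1$, $\omega=(C_*\log n/\Delta)^{1/2}$ and $0\le\varepsilon_a,\varepsilon_b\le\omega^{-s}/2$. Let $\PP_\pm$ be the laws of the data in the stationary models
\begin{equation}\label{pm}
a_\pm(x)=1\pm\varepsilon_a\cos\omega x,\qquad b_\pm(x)=-x\pm\varepsilon_b\cos\omega x .
\end{equation}
Then the total variation distance between $\PP_+$ and $\PP_-$ tends to zero. In particular, if $f\in\{a,b\}$ and $\varepsilon_f=\omega^{-s}/2$, then every sequence of estimators $\check f$ satisfies
\[
\liminf_{n\to\infty}\max_\pm\PP_\pm\Big(|\check f(0)-f_\pm(0)|\ge\frac12\Big(\frac{\Delta}{C_*\log n}\Big)^{s/2}\Big)\ge\frac12 .
\]
\end{theorem}

Let $\Sigma_n$ be the set of pairs $(a,b)$ that satisfy Assumption \ref{A1}, $a\ge1/A$ on $\R$, and $b(x)\operatorname{sgn}x\le-1$ for $|x|\ge A$. The relation between $B_n$ and $\delta_n$ in the next theorem places the Ornstein--Uhlenbeck (OU) model $a=1$, $b(x)=-x$ in $\Sigma_n$. The case $d=0$ covers fixed intervals.

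\begin{theorem}\label{T-minimax}
Let $0<\kappa<1$ and $0\le d<1-\kappa$. Suppose $\Delta\asymp n^{-\kappa}$, $\delta_n\asymp e^{-B_n^2}\asymp n^{-d}$ and $\delta_n\le e^{-B_n^2}/4$. For $f\in\{a,b\}$, put
\[
r_{n,f}=\Big(\frac{\log n}{n_f\delta_n}\Big)^{s/(2s+1)}+\Big(\frac\Delta{\log n}\Big)^{s/2}.
\]
There are $C,c>0$ such that the estimator \eqref{est} with tuning \eqref{tuning} satisfies
\[
\sup_{\Sigma_n}\PP\Big(\sup_{I_n}|\hat f-f|>Cr_{n,f}\Big)\to0,
\quad\text{while}\quad
\liminf_{n\to\infty}\inf_{\check f}\sup_{\Sigma_n}\PP\Big(\sup_{I_n}|\check f-f|\ge cr_{n,f}\Big)\ge\frac12 .
\]
The infimum is over all estimators based on $(Y_{i\Delta})_{i\le n}$.
\end{theorem}

\begin{remark}
The upper bounds concern \eqref{est}, not the N-W estimator, and the tuning uses $s,A,\gamma,\delta_n$. We do not claim that the logarithm in \eqref{tuned} is sharp when $\Delta$ or $\delta_n$ is not of power order. For fixed $\Delta$ we prove only the lower bound.
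\end{remark}

\section{Auxiliary Lemmas}
Throughout, $n$ is large, $\jp z=1+|z|$, and $\mathcal S$ is the Schwartz space. The constants $c,C>0$ may change from line to line.

Lemmas \ref{L-local}--\ref{L-instr} serve the upper bounds and use Assumptions \ref{A1} and \ref{A2}. These imply $B_n\le n$ and $\delta_n\ge1/n$. For $x\in I_n$ write
\[
z(t)=\frac{X_t-x}h,\quad z_i=z(i\Delta),\quad\alpha_x=\frac{a(x)\Delta}{h^2}\le A,\quad N_x=nhp(x)\ge T\delta_n\ge n^\gamma,\quad k_0=\frac4\gamma .
\]
Let $\E_i$ be conditional expectation given $\mathcal F_{i\Delta}$, where $(\mathcal F_t)$ is generated by $X_0$ and $W$. In these lemmas, the point $x$ and the functions or arrays involved may range over a deterministic family of $O(n^3)$ members that satisfy the hypotheses with common constants. We say that a statement holds \emph{w.h.p.} if, with probability tending to one, it holds for all members at once.

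\begin{lemma}\label{L-local}
Let $x\in I_n$.\\
$(1)$ $|b(x)|\le C\sqrt{\log n}$, and $p(y)/p(x)=1+O(\sqrt{h\log n})$ for $|y-x|\le2\sqrt h$.\\
$(2)$ Start $X$ at $x+hz$, $z\in\R$, and put $z^0(t)=z+\sigma(x)W_t/h$. There is a variable $\zeta\ge1$, each moment of which is bounded uniformly in $n,x,z$, such that for $t\le(2m+1)\Delta$,
\[
|X_t-X_0|\le\sqrt\Delta\,\zeta+C\Delta h|z| .
\]
Every $u$ in the convex hull of $\{z(t),z^0(t):t\le(2m+1)\Delta\}$ satisfies $\jp z/(3\zeta)\le\jp u\le3\zeta\jp z$.\\
$(3)$ Let $u_1,u_2$ be time averages or point values of $z(\cdot)$ on this time interval, and let $u_1^0,u_2^0$ be those of $z^0(\cdot)$. If $|\nabla H(v_1,v_2)|\le C\jp{v_1}^{j_1}\jp{v_2}^{j_2}$ with $j_1,j_2\in\R$, then
\[
\E|H(u_1,u_2)-H(u_1^0,u_2^0)|\le Ch\sqrt{\log n}\,\jp z^{j_1+j_2+1}.
\]
\end{lemma}
\begin{proof}
Suppose $\beta=b(x)>0$; the other sign is symmetric. For $0\le u\le\beta/(2A)$ we have $b(x+u)\ge\beta/2$, so $(ap)(x+u)\ge(\delta_n/A)e^{\beta u/A}$. Hence
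\[
A\ge\int ap\ge\frac{\delta_n\beta}{4A^2}e^{\beta^2/(4A^2)},
\]
which gives $\beta\le C\sqrt{\log n}$. The second claim in (1) follows from $(\log p)'=(2b-a')/a$.

For (2), take $\zeta=C[1+\Delta^{-1/2}\sup_t(|W_t|+|\int_0^t\sigma(X_u)dW_u|)]$. Its moments are bounded by the Burkholder--Davis--Gundy (BDG) inequality. Since $|b(X_0)|\le C\sqrt{\log n}+Ah|z|$, Gronwall's inequality gives the first bound. It follows that $|u-z|\le\zeta+|z|/2$, which gives the second.

Finally,
\[
h(z(t)-z^0(t))=\int_0^tb(X_u)du+\int_0^t(\sigma(X_u)-\sigma(x))dW_u .
\]
By BDG and $\Delta\le h^2$, the $\mathbb L_2$ norm of $\sup_t|z(t)-z^0(t)|$ is at most $Ch\sqrt{\log n}\jp z$. The mean value theorem, part (2) and the Cauchy--Schwarz inequality give (3).
\end{proof}

Let $g_0(y)=(1-|y|)_+/\int(1-|u|)_+p(u)du$ and $\vartheta=T^{-1}\int_0^Tg_0(X_t)dt$. Ergodicity gives $\vartheta\to1$ in probability. The next lemma compares local occupation times with $\vartheta$ through the usual martingale representation of additive functionals. This comparison is why no mixing rate is needed.

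\begin{lemma}\label{L-occ}
If $g$ is continuous and $|g(z)|\le C\jp z^{-k_0}$, then w.h.p.
\[
\frac1\Delta\int_0^Tg(z(t))dt=N_x\Big(\vartheta\int g+O(n^{-c})\Big).
\]
\end{lemma}
\begin{proof}
Cut $g$ off continuously between $|z|=h^{-1/2}$ and $|z|=2h^{-1/2}$. This changes the left side by $O(nh^{k_0/2})=O(1/n)$ and $\int g$ by $O(h)$. We may therefore assume that $G(y)=g((y-x)/h)$ vanishes for $|y-x|\ge2\sqrt h$. By Lemma \ref{L-local}(1),
\[
\int Gp=hp(x)\Big(\int g+O(\sqrt{h\log n})\Big).
\]
The function $\tilde G=G-g_0\int Gp$ is supported in $J=[-B_n-2\sqrt h,B_n+2\sqrt h]$. It satisfies $\int\tilde Gp=0$ and $\iota:=\int|\tilde G|p\le Chp(x)$. Define $u$ by $u'(y)=2(ap)(y)^{-1}\int_{-\infty}^y\tilde Gp$. Then $Lu=\tilde G$ and $|u'|\le2\iota\mathbb I_J/(ap)$. By It\^o's formula,
\[
\int_0^T\tilde G(X_t)dt=u(X_T)-u(X_0)-\int_0^T(u'\sigma)(X_t)dW_t .
\]
Put $S=\int_J(ap)^{-1}\le CB_n/\delta_n\le CTn^{-\gamma}$. The boundary term is at most $2\iota S$. The martingale has quadratic variation at most $4\iota^2V$, where $V=\int_0^T(\mathbb I_J/(ap^2))(X_t)dt$. This variable does not depend on $(x,g)$ and has mean $TS$, so $V\le TS\log n$ with probability tending to one.

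By the exponential inequality for continuous martingales, the probability that $V\le TS\log n$ and the martingale exceeds $2\iota\sqrt{TS}(\log n)^{3/2}$ in absolute value is at most $2e^{-(\log n)^2/2}$. A union bound gives, w.h.p.,
\[
\int_0^TG(X_t)dt=T\vartheta\int Gp+O(Thp(x)n^{-\gamma/3}).
\]
Divide by $\Delta$.
\end{proof}

\begin{lemma}\label{L-mart}
Let $\xi_i$, $0\le i<n$, be $\mathcal F_{(i+2m+1)\Delta}$-measurable, with $\E_i|\xi_i|^k\le C_k\jp{z_i}^{-k_0}$ for every $k\ge1$. Then w.h.p.
\[
\sum_{i<n}\jp{z_i}^{-k_0}\le CN_x,\qquad\Big|\sum_{i<n}(\xi_i-\E_i\xi_i)\Big|\le C\sqrt{N_x\log n}.
\]
\end{lemma}
\begin{proof}
Let $U_i=\Delta^{-1}\int_{i\Delta}^{(i+1)\Delta}\jp{z(t)}^{-k_0}dt\in[0,1]$. Lemma \ref{L-local}(2) gives $\E_iU_i\ge c\jp{z_i}^{-k_0}$. Since $\E_ie^{-U_i}\le e^{-\E_iU_i/2}$, we have $\E\exp\sum_i(\E_iU_i/2-U_i)\le1$. Hence $\sum\E_iU_i\le2\sum U_i+8\log n$ outside an event of probability at most $n^{-4}$. Lemma \ref{L-occ} now gives the first claim.

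Truncate $\xi_i$ at $L_n=n^{\gamma/3}$. By the moment bounds with $k$ large, w.h.p.\ no variable is changed, and the sum of the conditional means changes by $O(1)$. Split the indices into residue classes modulo $2m+1$. Each centered sum $M$ is the terminal value of a martingale with increments at most $2L_n$. Its predictable variation $V$ is at most $C\sum\jp{z_i}^{-k_0}$. Freedman's inequality \cite{Freedman} states that
\[
\PP(|M|\ge t,\ V\le v)\le2\exp\{-t^2/(2v+4L_nt)\}.
\]
Take $v=CN_x$ and $t=C'\sqrt{N_x\log n}$ with $C'$ large. Since $L_nt=o(N_x)$, a union bound completes the proof.
\end{proof}

When $h\asymp\sqrt\Delta$, the variable $z(t)$ moves by order one between observations. A direct Riemann sum approximation then fails, so we invert the one-step averaging operator.

\begin{lemma}\label{L-sum}
If $|g(z)|+|g'(z)|\le C\jp z^{-k_0-1}$, then w.h.p.\ $\sum_{i<n}g(z_i)=N_x(\vartheta\int g+O(n^{-c}))$.
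\end{lemma}
\begin{proof}
Let $\Pi g(z)=\int_0^1\E g(z+W_{\alpha_xv})dv$. Suppose $\tilde g$ satisfies the hypothesis, and put $\xi_i=\Delta^{-1}\int_{i\Delta}^{(i+1)\Delta}\tilde g(z(t))dt$. Lemma \ref{L-local} gives
\[
\E_i\xi_i=\Pi\tilde g(z_i)+O(h\sqrt{\log n}\jp{z_i}^{-k_0}).
\]
By Lemmas \ref{L-occ} and \ref{L-mart}, there is $c'>0$ such that w.h.p.
\begin{equation}\label{Pi}
\sum_{i<n}\Pi\tilde g(z_i)=N_x\Big(\vartheta\int\tilde g+O(n^{-c'})\Big).
\end{equation}
The reciprocal of the Fourier multiplier of $\Pi$ is $r(\xi)=u+u/(e^u-1)$, where $u=\alpha_x\xi^2/2$. This function and each of its derivatives are $O(\jp\xi^2)$, uniformly in $\alpha_x\le A$. Let $\eta=n^{-c'/4}$ and define $k_\eta$ by $\mathfrak Fk_\eta(\xi)=r(\xi)\mathfrak FK(\eta\xi)$. Integration by parts gives $|k_\eta(z)|\le C_j\eta^{-3}\jp z^{-j}$ for all $j$.

Thus \eqref{Pi} applies to $\tilde g=\eta^3g*k_\eta$. We have $\int\tilde g=\eta^3\int g$ and
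\[
\eta^{-3}\Pi\tilde g(z)=\int g(z-\eta v)K(v)dv=g(z)+O(\eta\jp z^{-k_0}).
\]
By Lemma \ref{L-mart}, the total error is $N_x\,O(\eta^{-3}n^{-c'}+\eta)=N_x\,O(n^{-c'/4})$.
\end{proof}

For $f\in\{a,b\}$, let $f_0$ be its Taylor polynomial of degree $\ell$ at $x$. Put $\theta_j=f^{(j)}(x)h^j/j!$ for $0\le j\le\ell$, and $\varrho(z)=h^{-s}(f-f_0)(x+hz)$. Then
\begin{equation}\label{rem}
|\varrho(z)|\le C|z|^s,\qquad|\varrho'(z)|\le C|z|^{s-1}\qquad(z\in\R).
\end{equation}
This follows from Taylor's formula if $h|z|\le1$, and from the global Lipschitz bound otherwise. Define
\[
q(z)=\sum_lw_l\int_0^2\lambda_f(v)\,\E\varrho(z+W_{\alpha_xlv})\,dv .
\]
We write $O_*(t)$ for a quantity bounded by $Ct(\log n)^C\jp z^C$.

\begin{lemma}\label{L-mean}
With $z=z_i$, we have $\E_iR_{ij}=z^j+O_*(h)$ and $\E_i(Z_i^f-\theta^\top R_i)=h^sq(z)+O_*(h^{s+1})$.
\end{lemma}
\begin{proof}
By the Markov property, we may start at time $0$ from $y=x+hz$. Let $t\le m\Delta$. Write $U(t)\approx V(t)$ if $U-V$ is the sum of $O_*(h^{s+1})$ and a polynomial in $t$ of degree less than $m$ without constant term. By \eqref{weights}, such a polynomial disappears when we put $t=l\Delta$ and sum against $w_l$.

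Call a polynomial in $(\cdot-x)$ moderate if its degree is bounded and its coefficients are $O((\log n)^C)$. The operator $L_0=\frac12a_0\partial^2+b_0\partial$ maps moderate polynomials to moderate polynomials. For such $P$ and $u\le2m\Delta$, \eqref{rem} and Lemma \ref{L-local}(2) give $\E_y|(L-L_0)P(X_u)|=O_*(h^s)$. Apply It\^o's formula $m$ times, replacing $L$ by $L_0$ each time. Since $\Delta h^s+\Delta^m\le2h^{s+1}$,
\begin{equation}\label{ito}
\E_yP(X_u)=\sum_{k<m}\frac{u^k}{k!}L_0^kP(y)+O_*(h^{s+1}).
\end{equation}
It follows that, for moderate $P_1,\dots,P_j$ and uniformly in $0\le v_1\le\dots\le v_j\le2$,
\begin{equation}\label{multi}
\E_y\prod_{r=1}^jP_r(X_{tv_r})=\sum_{k<m}t^kP^{[k]}(y)+O_*(h^{s+1}),\qquad P^{[0]}=\prod_rP_r,
\end{equation}
with moderate $P^{[k]}$ that do not depend on $t$. To see this, condition at time $tv_1$ and use induction for the last $j-1$ factors. Then apply \eqref{ito} and absorb the powers $t^k$, $k\ge m$, in the remainder. Lemma \ref{L-local}(2) controls the expectation of the intermediate remainder.

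Integrating \eqref{multi} over $[0,1]^j$ gives $\E_y(Y_t/t-x)^j\approx(y-x)^j$. Hence $h^j\E_iR_{ij}=(hz)^j+O_*(h^{s+1})$. This proves the first claim and shows that $\E_i\theta^\top R_i=f_0(y)+O_*(h^{s+1})$.

Next put
\[
D(v)=\int_0^{tv}\Lambda(u/t)dX_u=\int_0^v\Lambda'(r)(X_{tv}-X_{tr})dr .
\]
Then $D(2)=(Y_{2t}-2Y_t)/t$, and It\^o's formula gives
\begin{align*}
t^{-1}\E_yD(2)&=\int_0^2\lambda_b(v)\E_yb(X_{tv})dv,\\
\tfrac32t^{-1}\E_yD(2)^2&=\int_0^2\lambda_a(v)\E_ya(X_{tv})dv+3\int_0^2\Lambda(v)\E_y[D(v)b(X_{tv})]dv .
\end{align*}
The $\mathbb L_2$ norm of $D(v)$ is $O_*(h)$, so replacing $b$ by $b_0$ in the last integral costs $O_*(h^{s+1})$. By \eqref{multi}, $\E_y[(X_{tv}-X_{tr})b_0(X_{tv})]\approx0$. The last integral is therefore $\approx0$. Finally, \eqref{rem}, \eqref{ito} and Lemma \ref{L-local}(3) give
\[
\E_yf(X_{tv})\approx f_0(y)+h^s\E\varrho(z+\sigma(x)W_{tv}/h).
\]
Thus $\E_iZ_i^f=f_0(y)+h^sq(z)+O_*(h^{s+1})$.
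\end{proof}

Let $\mu_\alpha$ be the symmetric signed mixture of Gaussian laws whose Fourier transform is $M_\alpha$.

\begin{lemma}\label{L-main}
If $\psi$ lies in a fixed bounded subset of $\mathcal S$, then w.h.p.
\begin{align*}
\frac1{N_x}\sum_i\psi(\breve z_i)R_{ij}&=\vartheta\int(\psi*\mu_{\alpha_x})(z)z^jdz+O(n^{-c}),\\
\frac1{N_x}\sum_i\psi(\breve z_i)(Z_i^f-\theta^\top R_i)&=\vartheta h^s\int(\psi*\mu_{\alpha_x})\varrho+O\Big(h^sn^{-c}+\sqrt{\frac{\log n}{n_fh\delta_n}}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Put $\xi_{i-1}=\psi(\breve z_i)(Z_i^f-\theta^\top R_i)$. By Lemma \ref{L-local}(1)--(2) and the rapid decay of $\psi$, Lemma \ref{L-mart} applies to $\xi$ if $f=a$, and to $\sqrt\Delta\,\xi$ if $f=b$. Replacing $\xi_{i-1}$ by $\E_{i-1}\xi_{i-1}$ thus produces the square root term.

Since $\breve z_i$ is $\mathcal F_{i\Delta}$-measurable, Lemmas \ref{L-mean} and \ref{L-local}(3) give
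\[
\E_{i-1}\xi_{i-1}=h^sg(z_{i-1})+O\big(h^{s+1}(\log n)^C\jp{z_{i-1}}^{-k_0}\big),
\]
where
\[
g(z)=\E\Big[\psi\Big(z+\sqrt{\alpha_x}\int_0^1W_vdv\Big)q(z+\sqrt{\alpha_x}W_1)\Big].
\]
Lemma \ref{L-mart} bounds the sum of the remainders. By \eqref{rem}, $g$ and $g'$ decay rapidly, so Lemma \ref{L-sum} applies; the $2m$ omitted indices contribute $O(1)$ to the sum of $g$. The variable $W_1-\int_0^1W_vdv$ is $N(0,1/3)$. A change of variables therefore gives
\[
\int g=\int\psi(z)\E q(z+W_{\alpha_x/3})dz=\int\psi\,(\mu_{\alpha_x}*\varrho)=\int(\psi*\mu_{\alpha_x})\varrho .
\]
This proves the second formula.

The same argument for $\psi(\breve z_i)R_{ij}$, with $z^j$ in place of $h^sq(z)$, gives the main term $\vartheta\int\psi(z)\E(z+W_{\alpha_x/3})^jdz$. By \eqref{weights}, $\mu_\alpha$ and $N(0,\alpha/3)$ have the same moments of order less than $2m$. This gives the first formula.
\end{proof}

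\begin{lemma}\label{L-instr}
For $0\le\alpha\le A$ and $\Omega\ge1$, the functions $e^{-2A\Omega^2}\Psi_{\alpha,k}$ and $e^{-2A\Omega^2}\partial_\alpha\Psi_{\alpha,k}$ lie in a fixed bounded subset of $\mathcal S$. Moreover, for $0\le j,k\le\ell$,
\[
\int(\Psi_{\alpha,k}*\mu_\alpha)(z)z^jdz=\mathbb I_{\{j=k\}},\qquad\Big|\int(\Psi_{\alpha,k}*\mu_\alpha)\varrho\Big|\le C\Omega^{k-s}.
\]
\end{lemma}
\begin{proof}
For $u\in[0,1]$ we have $\sum_lw_lu^l=1-(1-u)^m\ge u$. Hence
\[
M_\alpha(\xi)\ge\int_0^2\lambda_f(v)e^{-\alpha(1/3+v)\xi^2/2}dv\ge e^{-7A\xi^2/6}.
\]
Differentiating \eqref{instr} and using the first of these inequalities, we bound each derivative of $M_\alpha$ in $(\xi,\alpha)$ by $C\jp\xi^CM_\alpha(\xi)$. Each derivative of $\mathfrak F\Psi_{\alpha,k}$ is therefore at most $C\Omega^Ce^{7A\Omega^2/6}$ and is supported in $[-\Omega,\Omega]$. This proves the first claim.

With $K_\Omega(z)=\Omega K(\Omega z)$, we have $\Psi_{\alpha,k}*\mu_\alpha=(-1)^kK_\Omega^{(k)}/k!$. The kernel $K$ has integral one and all its higher moments vanish. Integration by parts gives the identity, and \eqref{rem} gives the inequality.
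\end{proof}

The remaining lemmas serve the lower bounds. In the next two, we consider the models \eqref{pm} with any $\omega\ge1$, $0\le\varepsilon_a,\varepsilon_b\le1/(2\omega)$ and $0<\Delta\le1$. The constants in their conclusions are absolute. The speed density formula shows that the invariant densities satisfy $p_\pm(x)\le Ce^{-x^2/2}$.

Fix a smooth, real, even function $\chi$ with $\chi(k+1)=-\chi(k)$ and $\chi=1$ on $[-1/4,1/4]$. Then $\chi(k)=\sum_{j\text{ odd}}\chi_je^{\ii\pi jk}$, where the $\chi_j$ are real, decay rapidly and sum to one. With $\sD=-\ii\partial_x$, define
\[
Uf(x)=\chi(\sD/\omega)f(x)=\int f(x+u)\nu(du),
\]
where the signed measure $\nu$ has mass $\chi_j$ at $\pi j/\omega$. For $\eta\in\R$, put $S_\pm(t)f(x)=\E_x^\pm[e^{\ii\eta Y_t}f(X_t)]$. The proof of the next lemma uses exponential weights in the manner of Davies \cite{Davies}, here in the frequency variable.

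\begin{lemma}\label{L-inter}
For $f\in\mathcal S$ and $\eta\in\R$,
\[
\|(S_+(\Delta)U-US_-(\Delta))f\|_2\le C\jp\eta e^{-c\omega^2\Delta}\|f\|_2 .
\]
\end{lemma}
\begin{proof}
For fixed $\omega$, the coefficients are smooth with bounded derivatives. The derivatives of the flow with respect to $X_0$ (see \cite[Chapter 4]{Kunita}) and the variable $X_t-e^{-t}X_0$ have moments bounded uniformly in $X_0$ and $t\le1$. Hence $S_\pm$ are differentiable semigroups on $\mathcal S$, with generators $H_\pm=\frac12a_\pm\partial^2+b_\pm\partial+\ii\eta x$. This justifies the computations below.

For a smooth periodic function $M$ we have $xM(\sD)-M(\sD)x=\ii M'(\sD)$. The operator $U$ commutes with $\partial$ and anticommutes with multiplication by $\cos\omega x$. Therefore $H_+U-UH_-=\ii\omega^{-1}\chi'(\sD/\omega)(\ii\eta-\partial)$, and Duhamel's formula gives
\begin{equation}\label{duhamel}
S_+(\Delta)U-US_-(\Delta)=\frac\ii\omega\int_0^\Delta S_+(\Delta-t)\chi'(\sD/\omega)(\ii\eta-\partial)S_-(t)\,dt .
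\end{equation}

Let $g(k)=(\omega/\pi)^2\sin^2(\pi k/\omega)\le k^2$. For $0<\beta\le1/32$ and $\tau\in\{0,\Delta\}$, put
\[
\varphi_\tau(t,k)=\beta\int_\tau^tg(k+\eta(r-t))dr,\qquad0\le t\le\Delta .
\]
Then $(\partial_t+\eta\partial_k)\varphi_\tau=\beta g$ and $|\partial_k\varphi_\tau|\le\beta\omega\Delta$. As $\varphi_\tau$ is $\omega$-periodic in $k$, the operator $e^{\varphi_\tau(t,\sD)}$ commutes with multiplication by $\cos\omega x$. Thus, if $\partial_tu=H_\pm u$ and $v=e^{\varphi_\tau(t,\sD)}u$, then
\[
\partial_tv=H_\pm v+\big(\beta g(k)-k\partial_k\varphi_\tau(t,k)\big)\big|_{k=\sD}\,v .
\]
The multiplier in parentheses is at most $k^2/16+8\beta^2\omega^2\Delta^2$. Since $a_\pm\ge1/2$ and $|a_\pm'|,\varepsilon_b\le1/2$, integration by parts gives
\[
\operatorname{Re}\int(H_\pm v)\bar v\le-\tfrac14\|v'\|_2^2+\|v'\|_2\|v\|_2+\tfrac12\|v\|_2^2\le-\tfrac18\|v'\|_2^2+3\|v\|_2^2 .
\]
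Put $E=\exp(3+8\beta^2\omega^2\Delta)$. By Gronwall's inequality, for $0\le t_1\le t_2\le\Delta$,
\begin{equation}\label{energy}
\|v(t_2)\|_2^2+\frac18\int_{t_1}^{t_2}\|v'(t)\|_2^2dt\le E^2\|v(t_1)\|_2^2 .
\end{equation}
We use \eqref{energy} twice. With $\tau=\Delta$, it gives $\|S_+(\Delta-t)u\|_2\le E\|e^{\varphi_\Delta(t,\sD)}u\|_2$ for $u\in\mathcal S$. With $\tau=0$, it shows that $v(t)=e^{\varphi_0(t,\sD)}S_-(t)f$ satisfies $\int_0^\Delta\|(\ii\eta-\partial)v(t)\|_2dt\le CE\jp\eta\|f\|_2$. By \eqref{duhamel}, the norm in the lemma is at most
\begin{equation}\label{sand}
CE^2\jp\eta\|f\|_2\,\sup_{t,k}|\chi'(k/\omega)|\exp\Big(-\beta\int_0^\Delta g(k+\eta(r-t))dr\Big).
\end{equation}

If $\chi'(k/\omega)\ne0$, then $u_0=k/\omega$ is at distance at least $1/4$ from $\mathbb Z$. The average of $\sin^2\pi u$ over any interval containing such a point is bounded below by a positive absolute constant. Indeed, if the length is at least $2$, the average is at least $1/4$. Otherwise, at least $1/16$ of the interval lies within $1/8$ of $u_0$. The integral in \eqref{sand} is therefore at least $c\omega^2\Delta$, also when $\eta=0$. Choose $\beta$ so small that $16\beta^2\le c\beta/2$.
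\end{proof}

Let $Q_\pm(x)$ be the law of $(Y_\Delta,X_\Delta)$ given $X_0=x$. Define the signed kernel
\[
\mathcal D(x)=Q_+(x)*\nu-\int Q_-(x+u)\nu(du),
\]
where the convolution acts on the second coordinate. We write $\|\cdot\|_1$ also for the total variation norm of a measure.

\begin{lemma}\label{L-tv}
There is $C_*$ such that $\int p_+(x)\|\mathcal D(x)\|_1dx\le Cn^{-2}$ whenever $\Delta\ge1/n$ and $\omega^2\Delta\ge C_*\log n$.
\end{lemma}
\begin{proof}
Let $G_r=N(0,r^6)\otimes N(0,r^2)$. We first show that
\begin{equation}\label{besov}
\|Q_\pm(x)-Q_\pm(x)*G_r\|_1\le C\jp xr^{1/8}\qquad\text{if }r^{7/4}\le\Delta .
\end{equation}
We use the freezing argument of \cite{FP,DR}. Put $\tau=r^{7/4}$. On $[\Delta-\tau,\Delta]$, replace $X_t$ by $X_{\Delta-\tau}+\sigma_\pm(X_{\Delta-\tau})(W_t-W_{\Delta-\tau})$, and let $Q^\tau$ be the resulting law of $(Y_\Delta,X_\Delta)$. The two coordinates change in $\mathbb L_1$ by at most $C\jp x\tau^2$ and $C\jp x\tau$. Hence
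\[
\|(Q_\pm(x)-Q^\tau)*G_r\|_1\le C\jp x(\tau^2/r^3+\tau/r).
\]
The law $Q^\tau$ is a mixture of Gaussian laws whose covariances are comparable to $\operatorname{diag}(\tau^3,\tau)$. So
\[
\|Q^\tau*G_r-Q^\tau\|_1\le C(r^3\tau^{-3/2}+r\tau^{-1/2}).
\]
Both bounds also hold for $G_{r/2}$ with the same $\tau$. Thus $\|Q_\pm(x)*(G_r-G_{r/2})\|_1\le C\jp xr^{1/8}$. Summing over $r,r/2,r/4,\dots$ proves \eqref{besov}.

Let $k(x;y,x')$ be the density of $\mathcal D(x)*G_r$, and let $\phi_r$ be the $N(0,r^2)$ density. Then
\[
\int e^{\ii\eta y}k(x;y,x')dy=e^{-r^6\eta^2/2}\big[(S_+(\Delta)U-US_-(\Delta))\phi_r(x'-\cdot)\big](x).
\]
Plancherel's identity and Lemma \ref{L-inter} give, for every $x'$,
\[
\iint k(x;y,x')^2dx\,dy\le Cr^{-1}e^{-2c\omega^2\Delta}\int\jp\eta^2e^{-r^6\eta^2}d\eta\le Cr^{-10}e^{-2c\omega^2\Delta}.
\]
Since $\int\jp u|\nu|(du)\le C$, Markov's inequality shows that $|k(x;\cdot)|$ has mass at most $C\jp x/R$ outside $[-R,R]^2$. Inside this square we use the Cauchy--Schwarz inequality and $p_+\le C$. Together with \eqref{besov}, this gives
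\[
\int p_+(x)\|\mathcal D(x)\|_1dx\le C\big(r^{1/8}+R^{-1}+R^{3/2}r^{-5}e^{-c\omega^2\Delta}\big).
\]
Take $r=n^{-16}$, $R=n^2$ and $C_*=85/c$.
\end{proof}

Fix a smooth function $\phi:\R\to[0,1]$, supported in $[-1,1]$, with $\phi(0)=1$. Let $Q_0(x)$ be the law of $(Y_\Delta,X_\Delta)$ given $X_0=x$ in the OU model. We write $\KL$ for the Kullback--Leibler divergence.

\begin{lemma}\label{L-kl}
Let $\sqrt\Delta\le\rho\le1/\jp{x_0}$ and $J=[x_0-\rho,x_0+\rho]$. Consider the model $b(x)=-x$, $\sigma(x)=1+\varepsilon\phi((x-x_0)/\rho)$, with invariant density $p$ and one-step law $Q(x)$. If $\varepsilon>0$ is below a constant depending only on $\phi$, then
\[
\int p(x)\KL(Q(x)\|Q_0(x))dx\le C\varepsilon^2\int_Jp .
\]
\end{lemma}
\begin{proof}
Let $X$ follow this model with $X_0\sim p$. Let $X^0$ be the OU process with the same initial value and Brownian motion. Put $V=(Y_\Delta/\Delta^{3/2},X_\Delta/\Delta^{1/2})$ and define $V^0$ likewise. Take an orthonormal basis $e_1,e_2$ of $\operatorname{span}\{1,e^t\}$ in $\mathbb L_2[0,\Delta]$. Write
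\[
W_t=\sum_{j=1}^2G_j\int_0^te_j(r)dr+\tilde W_t ,
\]
where $G\sim N(0,I_2)$ is independent of $\tilde W$. Then $V^0=\E[V^0|X_0]+MG$ for a deterministic matrix $M$. The covariance $MM^\top$ is positive definite and continuous in $\Delta$. As $\Delta\to0$, it tends to $\left(\begin{smallmatrix}1/3&1/2\\1/2&1\end{smallmatrix}\right)$. Hence $\|M^{-1}\|\le C$.

Set $v=M^{-1}(V-V^0)$. Since $X_t-X_t^0=\int_0^te^{-(t-r)}(\sigma(X_r)-1)dW_r$, stationarity gives $\E|v|^2\le C\varepsilon^2\int_Jp$.

The process $\int_0^{X_t}du/\sigma(u)$ has additive noise and drift $(b/\sigma-\sigma'/2)(X_t)$. So $X$ is a $C^1$ function of $G$ for fixed $(X_0,\tilde W)$, and
\[
\partial_{G_j}X_t=\sigma(X_t)\int_0^t\exp\Big(-(t-r)+\int_r^tk(X_u)du\Big)e_j(r)dr,\qquad k(x)=\frac{x\sigma'(x)}{\sigma(x)}-\frac{\sigma(x)\sigma''(x)}2 .
\]
Here $|k|\le C\varepsilon\rho^{-2}\mathbb I_J\le C\varepsilon\Delta^{-1}\mathbb I_J$. The formula for $X^0$ has $\sigma=1$ and $k=0$. Consequently,
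\[
|\partial_{G_j}(X_t-X_t^0)|\le C\varepsilon\sqrt\Delta\Big(\mathbb I_J(X_t)+\frac1\Delta\int_0^\Delta\mathbb I_J(X_u)du\Big).
\]
It follows that $\|\nabla_Gv\|\le C\varepsilon\le1/2$ everywhere, and that $\E\|\nabla_Gv\|^2\le C\varepsilon^2\int_Jp$.

For fixed $(X_0,\tilde W)$, the map $G\mapsto G+v$ is thus a diffeomorphism. By a change of variables and Gaussian integration by parts, the divergence of the law of $G+v$ from $N(0,I_2)$ equals
\[
\E_G\big[\tfrac12|v|^2+\operatorname{tr}\nabla v-\log\det(I_2+\nabla v)\big]\le C\E_G\big[|v|^2+\|\nabla v\|^2\big].
\]
Use the convexity of $\KL$ to average over $\tilde W$, and then integrate over $X_0$.
\end{proof}

\section{Proofs of the Main Theorems}
\begin{proof}[\textbf{Proof of Theorems \ref{T-a} and \ref{T-b}}]
Rounding $x$ costs $O(1/n)$, so it suffices to consider the $O(n^2)$ grid points. We begin with the pilot estimator. For $f=a$ we have $R_{i0}=1$, $\theta_0=a(x)$ and $\theta_j=O(h)$ for $j\ge1$. Lemma \ref{L-main} with $\psi(z)=e^{-z^2}$ therefore gives $\tilde a(x)-a(x)=O(n^{-c})$ w.h.p. Hence $\hat\alpha-\alpha_x=O(n^{-c})$ w.h.p.

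Now let $f\in\{a,b\}$. Apply Lemma \ref{L-main} to $e^{-2A\Omega^2}\Psi_{\alpha,k}$ for all grid values of $x$ and $\alpha$ at once. This family has $O(n^3)$ members, so the conclusion holds at the random value $\alpha=\hat\alpha$. By Lemma \ref{L-instr}, replacing $\hat\alpha$ by $\alpha_x$ in the integrals of Lemma \ref{L-main} changes them by $O(e^{2A\Omega^2}n^{-c})$.

Fix an exponent $c$ that works in these bounds and take $c_0=c/(4A)$, so that $e^{2A\Omega^2}\le Cn^{c/2}$. Put
\[
\Gamma=\frac1{N_x}\sum_i\Psi_{\hat\alpha}(\breve z_i)R_i^\top,\qquad V=\frac1{N_x}\sum_i\Psi_{\hat\alpha}(\breve z_i)(Z_i^f-\theta^\top R_i).
\]
By Lemma \ref{L-instr}, w.h.p.\ $\Gamma=\vartheta I_m+O(n^{-c/2})$ and, for $0\le k\le\ell$,
\[
|V_k|\le C\Big(h^s\Omega^{k-s}+h^sn^{-c/2}+e^{2A\Omega^2}\sqrt{\frac{\log n}{n_fh\delta_n}}\Big).
\]
Since $\vartheta\to1$ in probability, $\Gamma$ is invertible w.h.p. The error $\hat f(x)-f(x)$ is the coordinate of index $0$ of $\Gamma^{-1}V$. It is thus at most $C(|V_0|+n^{-c/2}\max_k|V_k|)$ in absolute value. Finally, $\Omega^{k-s}\le1$ and $n^{-c/2}\le C\Omega^{-s}$, which proves both theorems.
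\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T-res}}]
For $0\le k\le n$, define a signed measure $\mathcal H_k$ for the $n$ increments of $Y$ by composing the following kernels. Start from the density $p_+$ and make $k$ transitions with $Q_+$. Then translate the current state according to $\nu$, and make $n-k$ transitions with $Q_-$.

Since $\nu$ has total mass one, $\mathcal H_n=\PP_+$. The difference $\mathcal H_{k+1}-\mathcal H_k$ consists of $k$ transitions with $Q_+$, one with $\mathcal D$, and $n-k-1$ with $Q_-$. After the first $k$ transitions the state has density $p_+$, and probability kernels contract total variation. Lemma \ref{L-tv} therefore gives $\|\mathcal H_{k+1}-\mathcal H_k\|_1\le Cn^{-2}$. Similarly, $\|\mathcal H_0-\PP_-\|_1\le\|p_+*\nu-p_-\|_1$. Hence
\[
\|\PP_+-\PP_-\|_1\le C/n+\|p_+*\nu-p_-\|_1 .
\]
By dominated convergence, $p_\pm$ converge in $\mathbb L_1$ to the OU density $p_0(x)=\pi^{-1/2}e^{-x^2}$. Also $\|\nu\|_1\le C$ and
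\[
\|p_0*\nu-p_0\|_1\le\|p_0'\|_1\int|u|\,|\nu|(du)\le C/\omega .
\]
So $\|\PP_+-\PP_-\|_1\to0$. The last claim follows because the two events $\{|\check f(0)-f_\pm(0)|<\varepsilon_f\}$ are disjoint.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T-minimax}}]
The ratio $\rho_f/\sqrt\Delta$ is of the order of $(\log n)^{1/(2s+1)}$ times a power of $n$. There are thus two cases:
\begin{enumerate}
\item[(i)] $\rho_f/\sqrt\Delta\to\infty$, and $r_{n,f}\asymp\rho_f^s$;
\item[(ii)] $\rho_f/\sqrt\Delta\le n^{-c}$, and $r_{n,f}\asymp(\Delta/\log n)^{s/2}$.
\end{enumerate}

\emph{Upper bound.} In both cases \eqref{tuned} is $O(r_{n,f})$. Every probability estimate leading to it is uniform in the model, except possibly $\vartheta\to1$. On $\Sigma_n$, the drift has a zero in $[-A,A]$, so it is uniformly bounded there. The relation $(\log(ap))'=2b/a$ shows that $ap\asymp1$ on $[-A,A]$, and that $ap$ decreases at exponential rate at least $2/A$ outside this interval. Hence $\E|X_0|\le C$, and
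\[
u'(y)=\frac2{(ap)(y)}\int_{-\infty}^y(g_0-1)p=-\frac2{(ap)(y)}\int_y^\infty(g_0-1)p
\]
is uniformly bounded. Since $Lu=g_0-1$, It\^o's formula gives $\sup_{\Sigma_n}\E|\vartheta-1|\le CT^{-1/2}$, as required.

\emph{Lower bound in case (ii).} We check that the models of Theorem \ref{T-res} lie in $\Sigma_n$. The H\"older condition follows from
\[
\varepsilon_f\omega^\ell\min(2,\omega|x-y|)\le|x-y|^{s-\ell},
\]
and the other bounds on the coefficients are immediate. We have $p_0\ge2\delta_n$ on $I_n$. Also $p_\pm/p_0\to1$ uniformly on $I_n$, because $\omega^{-s}B_n^2\to0$. Theorem \ref{T-res} now gives the claim.

\emph{Lower bound in case (i).} Let $\rho=\rho_f$ and $\varepsilon=c_2\rho^s$, with $c_2$ small. In $[B_n-1/B_n,B_n]$, choose $M\asymp(\rho B_n)^{-1}$ disjoint intervals $J_j=[x_j-\rho,x_j+\rho]$. Then $\log M\ge c\log n$. Define model $j$ from the OU model by adding $\varepsilon\phi((\cdot-x_j)/\rho)$ to $\sigma$ if $f=a$, and to $b$ if $f=b$.

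The speed density formula gives $p_j/p_0=1+O(\varepsilon)$ uniformly on $\R$. So these models lie in $\Sigma_n$ for small $c_2$, and $\int_{J_j}p_j\le C\rho\delta_n$. Their coefficients $f$ are at least $\varepsilon$ apart in the uniform norm on $I_n$. We claim that the laws of the data satisfy
\[
\KL(\PP_j\|\PP_0)\le\KL(p_j\|p_0)+Cn_f\varepsilon^2\rho\delta_n=o(1)+Cc_2^2\log n ,
\]
where $\PP_0$ is the OU law. For $f=b$, reveal the whole path of $X$ and apply Girsanov's theorem. For $f=a$, reveal the values $X_{i\Delta}$, as in \cite{GG}. The enlarged data form a Markov chain, so the chain rule and Lemma \ref{L-kl} apply. Revealing data can only increase the divergence, which proves the claim.

For small $c_2$, the divergence is at most $\frac14\log M$. By Fano's inequality (see \cite[Section 2.7]{Tsybakov}), every test among the $M$ models has maximal error probability at least
\[
1-\frac{\max_j\KL(\PP_j\|\PP_0)+\log2}{\log M}\ge\frac12 .
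\]
An estimator with uniform error below $\varepsilon/2$ identifies the model. This proves the lower bound.
\end{proof}

\section{Example}
Take $s=2$, $\Delta\asymp n^{-\kappa}$ and a fixed interval. Theorem \ref{T-minimax} gives the following minimax rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
&$0<\kappa<2/7$&$2/7\le\kappa<2/5$&$2/5\le\kappa<1$\\ \hline
$\sigma^2$&$\Delta/\log n$&$\Delta/\log n$&$(\log n/n)^{2/5}$\\
$b$&$\Delta/\log n$&$(\log T/T)^{2/5}$&$(\log T/T)^{2/5}$\\ \hline
\end{tabular}
\end{center}
At $\kappa=2/5$, the rate $((\log n)^3/n)^{2/5}$ of \cite[Remark 2.5]{JZ} is thus improved to $(\log n/n)^{2/5}$. On growing intervals the gain is polynomial. For the OU model with $\kappa=2/5$ and $B_n=\sqrt{d\log n}$, $0<d<3/5$, our bound for $\sigma^2$ is of order $(\log n/n^{1-d})^{2/5}$. The rate in \eqref{JZrate} is at least of order $n^d((\log n)^3/n)^{2/5}$.

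\end{document}
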